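\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal T}
\newcommand{\Pos}{\mathcal P}
\newcommand{\ent}{\models_{\T}}
\newcommand{\non}[1]{#1^{\perp}}
\newcommand{\lit}{\mathsf{lit}}
\newcommand{\Goals}{\mathsf{Goals}}
\newcommand{\unsat}{\mathsf{UNSAT}}
\newcommand{\red}[1]{\;\rightsquigarrow_{#1}\;}
\newcommand{\back}[1]{\llbracket #1\rrbracket}
\newcommand{\DPLL}{\ensuremath{\mathsf{DPLL}(\T)}}
\newcommand{\DPLLbj}{\ensuremath{\mathsf{DPLL}_{bj}(\T)}}
\newcommand{\LKD}{\ensuremath{\mathsf{LK}_{\mathsf{DPLL}}(\T)}}
\newcommand{\LKplus}{\ensuremath{\mathsf{LK}_{\mathsf{DPLL}^+}(\T)}}
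\newcommand{\LKc}{\ensuremath{\mathsf{LK}^c_{\mathsf{DPLL}}(\T)}}
\newcommand{\LKp}{\ensuremath{\mathsf{LK}^p(\T)}}

\begin{document}
\title{Branch and close: a short proof of two simulations about \DPLL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farooque, Lengrand and Mahboubi~\cite{FLM12} connect three presentations of
\DPLL: the rewrite system of~\cite{NOT06}, the inference system \LKD\
of~\cite{Tin02}, and a focused sequent calculus \LKp. This note gives a
shorter proof of their simulations, for any consistent theory $\T$.

Their main theorem covers backjumping, learning, forgetting and restarts. It
matches a rewrite step on a clause set $\phi$ by adding at most $|\phi|+3$
inferences at each open leaf of a proof-tree. Here, as in their paper, \LKD\ is
extended with structural rules and cut, and neither the structural rules nor the
left branches of cuts are counted.

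The proof is built from two moves: branching on a literal, and closing a branch
on a false clause. It needs no admissibility lemma and no completeness theorem
for \DPLL.

The same moves give their bound $|\phi|+1$ for the basic procedure, and their
encoding into \LKp. Each of these two results needs a proviso, without which it
fails. To extend only one leaf per step, leaves are counted with multiplicity;
and sequents of \LKp\ are allowed to keep subsumed clauses.
\end{abstract}

\tableofcontents

\section{Encoding \DPLL\ in \LKD\ by branching and closing}

This section proves the main theorem of~\cite{FLM12}, Theorem~10 there and
Theorem~\ref{th:main} here. The procedure with backtracking comes first, then
the one with backjumping and learning.

In~\cite{FLM12}, a literal is propagated by shortening a clause, asserting what
remains, and restoring the clause. Three admissibility lemmas, each an induction
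on derivations, remove the structural rules from the resulting trees. Together
with the completeness of \DPLL, this gives the completeness of \LKD, which then
closes the left branches of cuts.

Here a literal is propagated by branching on it and closing the wrong branch, so
the clause set on the surviving branch is untouched. The same two moves prove
completeness directly. A backjump is then the propagation of a learnt unit
clause.

The ingredients have precedents. Viewing DPLL as a decision tree, and unit
propagation as a choice of branching literal, is classical; see
\cite[Section~4]{BHJ08}. For propositional logic, \cite{BLNS15} proves
completeness of the DPLL calculus directly and translates both its unit rule
and its splitting rule into resolution, and \cite{DA26} isolates the subsystem
Decide, Fail, Backtrack. The definitions below and the use of cut for learning
come from~\cite{FLM12}, where the two moves also occur, in Lemma~6 and in the
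case of Decide. The contribution of this note is to derive the rest from them.

\subsection{Preliminaries: \LKD\ and two derived moves}

Fix a theory $\T$ that has a model. The negation of a literal $l$ is $\non l$.
A clause $C$ is a finite multiset of literals, read disjunctively. Its
cardinality is $|C|$, the set of the negations of its literals is $\neg C$, and
$\bot$ is the empty clause. For a finite set $\phi$ of clauses,
$|\phi|=\sum_{C\in\phi}|C|$, and $\lit(\phi)$ consists of the literals of $\phi$
and their negations. Finite sets of literals are written $\Gamma$, and commas
denote unions.

We write $X\ent Y$ if every $\T$-model of $X$ satisfies every member of $Y$.
The set $\Gamma$ \emph{falsifies} $C$ if $\Gamma\ent\neg C$. A literal $l$ is
\emph{undetermined} by $\Gamma$ if neither $\Gamma\ent l$ nor
$\Gamma\ent\non l$.

\begin{definition}[Systems \LKD\ and \LKplus]
Sequents are pairs $\Gamma;\phi$ (we omit the turnstile). The rules of \LKD\ are
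\begin{gather*}
\frac{\Gamma,\non l;\phi\qquad\Gamma,l;\phi}{\Gamma;\phi}\ \textit{Split}
\qquad
\frac{\Gamma,l;\phi,l}{\Gamma;\phi,l}\ \textit{Assert}
\qquad
\frac{}{\Gamma;\phi,\bot}\ \textit{Empty}
\\[4pt]
\frac{\Gamma;\phi}{\Gamma;\phi,l\vee C}\ \textit{Subsume}\ \ (\Gamma\ent l)
\qquad
\frac{\Gamma;\phi,C}{\Gamma;\phi,l\vee C}\ \textit{Resolve}\ \ (\Gamma\ent\non l)
\end{gather*}
In \textit{Split} and \textit{Assert}, $l$ must be undetermined by $\Gamma$, and
\textit{Split} requires $l\in\lit(\phi)$.

System \LKplus\ adds three \emph{structural} rules, \textit{Weakening1},
\textit{Weakening2} and \textit{Inverted Resolve}:
\[
\frac{\Gamma;\phi}{\Gamma;\phi,C}
\qquad
\frac{\Gamma';\phi}{\Gamma;\phi}\
  (\mathsf{Sat}_\phi(\Gamma')\subseteq\mathsf{Sat}_\phi(\Gamma))
\qquad
\frac{\Gamma;\phi,l\vee C}{\Gamma;\phi,C}\ (\Gamma\ent\non l)
\]
where $\mathsf{Sat}_\phi(\Gamma)=\{l\in\lit(\phi)\mid\Gamma\ent l\}$.
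\end{definition}

\begin{definition}[Partial proof-trees]
A \emph{partial proof-tree} is a derivation in which some leaves, called
\emph{open}, are left unproved. It is \emph{complete} if it has no open leaf.
Its \emph{size} is its number of non-structural rule instances.

For a sequent $s$ and a multiset $N$ of sequents, $s\red n N$ means that $s$
concludes a partial proof-tree of size at most $n$ whose open leaves form a
sub-multiset of $N$. Braces around a single sequent are omitted.
\end{definition}

Such trees compose by grafting, and their sizes add. The two weakening rules
give
\begin{equation}\tag{W}\label{W}
\Gamma;\phi\red0\Gamma';\phi'
\qquad\text{whenever }\Gamma\ent\Gamma'\text{ and }\phi'\subseteq\phi .
\end{equation}

\begin{remark}
We use weakening only through~\eqref{W}, which is sound. The unrestricted
\textit{Weakening2} is not, contrary to \cite[Lemma~3]{FLM12}. Let $\T$ have the
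single axiom $\neg(a\wedge b\wedge c)$, and let $\phi$ consist of the unit
clauses $a$ and $b$. Then $c;\phi$ is provable and
$\mathsf{Sat}_\phi(\{c\})=\emptyset$, so the rule yields $\emptyset;\phi$,
although $\phi$ has a $\T$-model.
\end{remark}

\begin{lemma}[The two moves]\label{lem:moves}\leavevmode
\begin{description}
\item[Branch.] If $l\in\lit(\phi)$, then
  $\Gamma;\phi\red1\{(\Gamma,l;\phi),\,(\Gamma,\non l;\phi)\}$.
\item[Close.] If $\Gamma$ falsifies $C\in\phi$, then
  $\Gamma;\phi\red{|C|+1}\emptyset$.
\end{description}
\end{lemma}
\begin{proof}
For Branch, if $\Gamma$ entails $l$ or $\non l$, add that literal by~\eqref{W};
otherwise \textit{Split} applies. For Close, remove the literals of $C$ one at a
time by \textit{Resolve}, and apply \textit{Empty}.
\end{proof}

\begin{lemma}[Propagation]\label{lem:prop}
If $C\vee l\in\phi$ and $\Gamma$ falsifies $C$, then
$\Gamma;\phi\red n\Gamma,l;\phi$ with $n=\min(|C|+3,\,|\phi|+1)$.
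\end{lemma}
\begin{proof}
Branch on $l$, and Close the leaf $\Gamma,\non l;\phi$, if present, on the clause
$C\vee l$. This costs at most $|C|+3$.

The cost can exceed $|\phi|+1$ only if $C\vee l$ is the sole non-empty clause of
$\phi$ and Branch used \textit{Split}. In that degenerate case $l$ is
undetermined, and the tree of~\cite{FLM12} has size $|\phi|$: remove $C$ by
\textit{Resolve}, \textit{Assert} $l$, and restore $C$ by \textit{Inverted
Resolve}.
\end{proof}

\begin{lemma}[Completeness]\label{lem:compl}
If $\phi\neq\emptyset$ and $\Gamma,\phi$ has no $\T$-model, then $\Gamma;\phi$
has a complete proof-tree in \LKplus.
\end{lemma}
\begin{proof}
Branch on each literal of $\phi$ in turn, at all open leaves. In every resulting
leaf $\Gamma';\phi$, the set $\Gamma'$ includes $\Gamma$ and contains $l$ or
$\non l$ for each $l\in\lit(\phi)$. If $\Gamma'$ has no $\T$-model, it falsifies
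any clause of $\phi$. If it has one, that model makes some $C\in\phi$ false; then
no literal of $C$ is in $\Gamma'$, so $\neg C\subseteq\Gamma'$. Either way Close
applies.
\end{proof}

\subsection{Runs with backtracking}

\begin{definition}[Basic \DPLL]
A \emph{state} is $\unsat$ or a pair $\Delta\|\phi$, where $\Delta$ is a list of
literals, some of which are marked as decisions $l^d$. The set of its literals,
without marks, is $|\Delta|$. The \emph{basic steps} from $\Delta\|\phi$ are:
\begin{center}
\begin{tabular}{lll}
Rule & Next state & Condition\\\hline
Decide & $\Delta,l^d\|\phi$ & $l\in\lit(\phi)$\\
Theory Propagate & $\Delta,l\|\phi$ & $|\Delta|\ent l$\\
Unit Propagate & $\Delta,l\|\phi$
  & $C\vee l\in\phi$ and $|\Delta|$ falsifies $C$\\
Fail & $\unsat$ & conflict, and no decision in $\Delta$\\
Backtrack & $\Delta_1,\non l\|\phi$
  & conflict, $\Delta=\Delta_1,l^d,\Delta_2$, no decision in $\Delta_2$
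\end{tabular}
\end{center}
A \emph{conflict} means that $|\Delta|$ falsifies a clause of $\phi$.
\end{definition}

The rules of \cite{NOT06,FLM12} carry further restrictions, for instance that
new literals be unassigned and that clauses be falsified propositionally. The
proofs do not need them, and omitting them only allows more steps.

\begin{definition}[Backtrack points and correspondence]
The multiset $\back\Delta$ has one member $|\Delta'|,\non l$ for each prefix
$\Delta',l^d$ of $\Delta$. The \emph{goals} of a state form the multiset
\[
\Goals(\Delta\|\phi)=\{(\Gamma;\phi)\mid\Gamma\in\back\Delta\}
  \uplus\{(|\Delta|;\phi)\},
\qquad \Goals(\unsat)=\emptyset .
\]
A partial proof-tree \emph{corresponds} to a state $S$ if each of its open leaves
is labelled by a goal of $S$. It corresponds \emph{with multiplicity} if these
labels form a sub-multiset of $\Goals(S)$.
\end{definition}

\begin{definition}[Extensions]
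An \emph{$n$-extension} of a partial proof-tree grafts a tree of size at most $n$
on at most one open leaf. A \emph{parallel $n$-extension} chooses, for some
sequents sharing a clause set, one tree each of size at most $n$, and grafts it
on all open leaves with that label. (This choice is the ``sync action''
of~\cite{FLM12}.)
\end{definition}

\begin{theorem}[{cf.\ \cite[Theorem~8]{FLM12}}]\label{th:basic}
Let $\Delta\|\phi\Rightarrow S$ be a basic step, and let $\pi$ correspond to
$\Delta\|\phi$. Using only rules of \LKplus:
\begin{enumerate}
\item Some parallel $(|\phi|+1)$-extension of $\pi$, changing only leaves
  labelled $|\Delta|;\phi$, corresponds to $S$.
\item If $\pi$ corresponds with multiplicity, some $(|\phi|+1)$-extension of
  $\pi$ corresponds to $S$ with multiplicity.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Gamma=|\Delta|$ and write $\Goals(\Delta\|\phi)=B\uplus\{(\Gamma;\phi)\}$.
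Then $\Goals(S)=B\uplus N$ and $\Gamma;\phi\red{|\phi|+1}N$, as follows.
\begin{center}
\begin{tabular}{lll}
Rule & $N$ & Tree\\\hline
Decide & $(\Gamma,l;\phi),\ (\Gamma,\non l;\phi)$ & Branch\\
Theory Propagate & $(\Gamma,l;\phi)$ & \eqref{W}\\
Unit Propagate & $(\Gamma,l;\phi)$ & Lemma~\ref{lem:prop}\\
Fail, Backtrack & $\emptyset$ & Close
\end{tabular}
\end{center}
For the last row, $\back\Delta$ is empty in the case of Fail, and equals
$\back{\Delta_1,\non l}\uplus\{|\Delta_1,\non l|\}$ in the case of Backtrack.

For~(1), graft the tree on all open leaves labelled $\Gamma;\phi$. For~(2), keep
$\pi$ if its open leaves form a sub-multiset of $B$. Otherwise they do so once
one leaf labelled $\Gamma;\phi$ is set aside; graft the tree there.
\end{proof}

\begin{remark}
The proof in~\cite{FLM12} takes for granted that at most one leaf is labelled
$|\Delta|;\phi$. Part~(1) is then its statement, and part~(2) is a form that can
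be iterated. Some such proviso is necessary. With $\phi=\{\bot,a\}$ and $a$
undetermined, split $\emptyset;\phi$ on $a$ and weaken both premisses back to
$\emptyset;\phi$. Fail applies, but no extension at one leaf completes this tree.
\end{remark}

The next consequence is not needed for the main theorem. It shows that the
admissibility lemmas can be avoided even for returning to \LKD\ itself.

\begin{corollary}
A run of $n$ basic steps from $\emptyset\|\phi$ to $\unsat$ yields a proof of
$\emptyset;\phi$ in \LKD\ of size at most $n(|\phi|+1)$, using only
\textit{Split}, \textit{Resolve} and \textit{Empty}.
\end{corollary}
\begin{proof}
Iterate Theorem~\ref{th:basic}(2) from the one-leaf tree, always taking the first
tree of Lemma~\ref{lem:prop}. The only structural steps add to some $\Gamma$ a
literal that it entails. Delete them, and keep in each $\Gamma$ only the literals
introduced by \textit{Split}. Every $\Gamma$ retains its $\T$-models, so all
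side-conditions still hold.

If $\phi$ has two non-empty clauses, each step has cost at most $|\phi|+1$.
Otherwise, since the three rules are sound, $\phi$ has no $\T$-model, so
$\emptyset$ falsifies one of its clauses and Close alone suffices.
\end{proof}

The same deletion, applied to the tree of Lemma~\ref{lem:compl}, gives the
completeness of \LKD\ \cite[Corollary~9]{FLM12}.

\subsection{Runs with backjumping and lemma learning}

\begin{definition}[\DPLLbj]
The procedure \DPLLbj\ has the basic steps and four more steps from
$\Delta\|\phi$. Again we omit restrictions that the proof does not use.
\begin{center}
\begin{tabular}{lll}
Rule & Next state & Condition\\\hline
Restart & $\emptyset\|\phi$ & \\
$\T$-Forget & $\Delta\|\phi'$ & $\phi=\phi',C$ and $\phi'\ent C$\\
$\T$-Learn & $\Delta\|\phi,C$ & $\phi\ent C$\\
$\T$-Backjump & $\Delta_1,k\|\phi$
  & $\Delta=\Delta_1,l^d,\Delta_2$, \ $|\Delta_1|$ falsifies $C'$, \
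    $\phi\ent C'\vee k$
\end{tabular}
\end{center}
In the last row, $k$ is a literal and $C'$ is some clause.
\end{definition}

\begin{definition}[System \LKc]
This system is \LKplus\ with the rule
\[
\frac{\Gamma;\phi,\neg C\qquad\Gamma;\phi,C}{\Gamma;\phi}\ \textit{Cut}
\]
where $\neg C$ is read as a set of unit clauses. As in~\cite{FLM12}, the left
branch of a cut does not count towards the size.
\end{definition}

\begin{theorem}[{Main theorem, \cite[Theorem~10]{FLM12}}]\label{th:main}
Let $\Delta\|\phi\Rightarrow S$ be a step of \DPLLbj, and let $\pi$ correspond to
$\Delta\|\phi$. Then some parallel $(|\phi|+3)$-extension of $\pi$ in \LKc\
corresponds to $S$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:basic}(1) covers the basic steps. For the others, it suffices to
reduce each goal $\Gamma;\phi$ of $\Delta\|\phi$ to a goal of $S$, at cost at
most $|\phi|+3$.

For Restart and $\T$-Forget, use~\eqref{W}. Next, a cut whose left branch is
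completed by Lemma~\ref{lem:compl} gives
\begin{equation}\tag{L}\label{L}
\Gamma;\phi\red1\Gamma;\phi,C
\qquad\text{whenever }\Gamma,\phi\ent C\text{ and }\phi\cup\neg C\neq\emptyset .
\end{equation}
This settles $\T$-Learn, where $\phi\cup\neg C=\emptyset$ would mean
$\emptyset\ent\bot$, contrary to the consistency of $\T$.

For $\T$-Backjump, put $\Gamma_1=|\Delta_1|$, so that $\Gamma_1,\phi\ent k$. The
goals with $\Gamma\in\back{\Delta_1}$ are already goals of $S$. Every other goal
has $\Gamma\supseteq\Gamma_1$, and
\[
\Gamma;\phi\red0\Gamma_1;\phi\red1\Gamma_1;\phi,k
\red{|\phi|+2}\Gamma_1,k;\phi,k\red0\Gamma_1,k;\phi
\]
by \eqref{W}, \eqref{L}, Lemma~\ref{lem:prop} for the unit clause $k$,
and~\eqref{W}. The last sequent is a goal of $S$.
\end{proof}

\begin{remark}
Propagating a unit clause costs at most $3$, so the four new rules cost at most
$4$ per leaf. Each left branch added above is complete, and proves only the
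entailment supplied by the side-conditions of the step. As in~\cite{FLM12}, the
theorem bounds neither these branches nor the number of leaves extended.
\end{remark}

\section{Encoding \LKD\ in \LKp\ by the same reduction}

The second encoding of~\cite{FLM12}, which builds on work of Ivan Gazeau,
represents clauses by disjunctions and records deleted literals by polarities.
We keep this representation. The simplification is that \textit{Assert} is again
a branching followed by a closing, so that only one focused derivation has to be
built. The price is an analytic cut for each \textit{Assert}. The control of
proof-search by focusing, studied further in \cite{FGLM13,Far13}, is not
addressed here.

\subsection{Preliminaries: a fragment of \LKp}

\begin{definition}[Formulae and rules]
Formulae are built from literals by $\wedge^+,\vee^+,\wedge^-,\vee^-$. Negation
follows De Morgan's laws and exchanges signs, so that
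$\non{(A\vee^-B)}=\non A\wedge^+\non B$. Let $\Pos$ be a set of literals with no
complementary pair. A formula is \emph{positive} if it is in $\Pos$ or its main
connective has sign $+$. For a context $\Theta$ of formulae, $\T(\Theta)$ says
that the literals belonging to $\Theta$ have no common $\T$-model. We need only
these rules of \LKp:
\begin{gather*}
\frac{\Theta\vdash^{\Pos}[A]\qquad\Theta\vdash^{\Pos}[B]}
     {\Theta\vdash^{\Pos}[A\wedge^+B]}
\qquad
\frac{}{\Theta\vdash^{\Pos}[p]}\ \textit{Init}\ \
  (p\in\Pos,\ \T(\Theta,\non p))
\\[4pt]
\frac{\Theta,A\vdash^{\Pos}[\non A]}{\Theta,A\vdash^{\Pos}}\ \textit{Focus}\ \
  (\non A\text{ positive})
\qquad
\frac{\Theta\vdash^{\Pos,l}}{\Theta\vdash^{\Pos}}\ \textit{Pol}
\qquad
\frac{}{\Theta\vdash^{\Pos}}\ \textit{Theory}\ \ (\T(\Theta))
\end{gather*}
We also use its analytic cut, in which $l$ or $\non l$ occurs in $\Theta$, and
its general cut:
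\[
\frac{\Theta,l\vdash^{\Pos}\qquad\Theta,\non l\vdash^{\Pos}}{\Theta\vdash^{\Pos}}
\qquad
\frac{\Theta,l_1,\dots,l_n\vdash^{\Pos}\qquad
      \Theta,l_1^\perp\vee^-\dots\vee^-l_n^\perp\vdash^{\Pos}}
     {\Theta\vdash^{\Pos}}
\]
The size of a tree is its number of rule instances, theory calls being
side-conditions. The size of a formula or sequent, left unspecified
in~\cite{FLM12}, is taken to be the number of occurrences of literals and
connectives in its formulae.
\end{definition}

\begin{definition}[Correspondence of sequents]
A formula $A$ \emph{$\Pos$-corresponds} to a clause $C$ if $A$ is a
$\vee^-$-disjunction of literals, every literal of $C$ occurs in it, and all its
other literals have their negations in $\Pos$.

A sequent $\Theta\vdash^{\Pos}$ \emph{corresponds} to $\Gamma;\phi$ if
$\Gamma\subseteq\Theta$, $\Gamma\ent\Pos$, and each clause of $\phi$ has a
$\Pos$-corresponding formula in $\Theta$. A formula of $\Theta$ is \emph{spare}
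if it is not in $\Gamma$ and $\Pos$-corresponds to no clause of $\phi$.
\end{definition}

\begin{remark}
Spare formulae are not allowed in~\cite{FLM12}, where the case of
\textit{Subsume} is left unfinished. That case requires them. In the empty
theory, \textit{Subsume} reduces $a;a\vee b$ to $a;\emptyset$. Every partial
proof-tree of $a,a\vee^-b\vdash^{\emptyset}$ has an open leaf, by soundness. This
leaf still contains $a\vee^-b$, since no rule of \LKp, read upwards, shrinks the
context.
\end{remark}

\subsection{Simulation}

\begin{theorem}[{cf.\ \cite[Section~2.2]{FLM12}}]
Let $s$ be the conclusion of an instance of a rule of \LKD\ or of \textit{Cut},
and let $s'$ correspond to $s$, spare formulae being allowed. Then $s'$ concludes
a partial proof-tree in \LKp\ with cuts, of size less than
$\mathrm{size}(s')+4$, whose open leaves correspond to premisses of that
instance, at most one leaf per premiss. Only \textit{Subsume} creates spare
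formulae, and only \textit{Cut} uses a general cut.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the set of literals of $s$, and let $s'$ be
$\Theta\vdash^{\Pos}$.
\begin{itemize}
\item \textit{Split} is one analytic cut, since every literal of a clause of $s$
occurs in $\Theta$. \textit{Cut} on a non-empty clause is one general cut. For
\textit{Subsume}, and for \textit{Cut} on $\bot$, the sequent $s'$ already
corresponds to a premiss.

\item \textit{Resolve} turns $l\vee C$ into $C$, where $\Gamma\ent\non l$. If
$l\in\Pos$, then $\Gamma$ has no $\T$-model and \textit{Theory} closes $s'$.
Otherwise add $\non l$ to $\Pos$ by \textit{Pol}, unless it is already there.
Formulae corresponding to $l\vee C$ now correspond to $C$, the other
correspondences persist, and $\Gamma\ent\Pos,\non l$.

\item For \textit{Empty}, let $A\in\Theta$ correspond to $\bot$. Then $\non A$ is
a $\wedge^+$-conjunction of literals of $\Pos$, all entailed by $\Gamma$. Apply
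\textit{Focus}, decompose $\non A$, and close each leaf by \textit{Init}. The
size is $1+\mathrm{size}(A)$.

\item For \textit{Assert} on $l$, let $A\in\Theta$ correspond to the unit clause
$l$. Replace the rule by \textit{Split} on $l$, whose side-conditions hold, with
the premiss containing $\non l$ closed by \textit{Resolve} and \textit{Empty}.
The previous cases translate this at cost at most
$1+1+(1+\mathrm{size}(A))<\mathrm{size}(s')+4$.\qedhere
\end{itemize}
\end{proof}

\end{document}
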